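\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Partial Inversion can need quadratically many measurements\\ when the unused columns are correlated}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partial Inversion is a sparse recovery algorithm for sensing matrices with correlated columns. Its guarantee, due to Chen, Divekar and Needell, tolerates strong correlations off the support, and they left open how many measurements this case requires. We study the question when the $K$ support columns are Gaussian, the other $N-K$ columns are fixed unit vectors, and the algorithm keeps $L$ indices. Suppose the fixed columns have restricted singular values in $[1/A,A]$, where $A\le\sqrt K$ and $N\ge K^3$ are positive powers of $K$, and let $L=K$. Then exact recovery of all signals on the support takes $\Theta(A^2K\log N)$ measurements in the worst case. Suppose instead that these singular values are at least $1/2$, with no upper bound. Then exact recovery of one signal fixed in advance, with entries at least $2^{-K^{1/3}}$ times its norm, takes $\Theta(KL\log N/\log K)$ measurements in the worst case, for $K\le L\le K^{O(1)}$ and $L^3\le N\le e^{\sqrt L}$. The two tasks are solved from $O(K\log N)$ measurements by $\ell_1$-minimization and by Orthogonal Matching Pursuit, respectively.
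\end{abstract}

\section{Introduction}

Suppose that an image is described by a vector $c\in\R^N$ with $K$ nonzero coefficients and is observed through $M$ measurements $y=\Phi c$. In applications such as super-resolution the columns of $\Phi$ come in strongly correlated groups, and the Restricted Isometry Property (RIP) fails. The \emph{Partial Inversion (PartInv)} algorithm \cite{DN,CDN} was proposed for such matrices. It keeps a set of $L\ge K$ indices, estimates the coefficients in this set by least squares and the others by correlation with the residual, and retains the $L$ largest estimates.

The guarantee of Chen, Divekar and Needell \cite[Theorem 3.1]{CDN} has an unusual feature. The columns on the support must be nearly orthogonal to each other and to the rest. The other columns need only have their nonzero restricted singular values between $1/A$ and $A$, for some $A<\sqrt L$. For RIP matrices the authors estimate that their hypotheses cost $K^2\log(N/K)$ measurements, and they expect the square to be removable. They leave open the requirement on $M$ in the correlated case \cite[Remarks 2 and 3]{CDN}.

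For RIP matrices the square is indeed removable. PartInv produces the same index sets as Hard Thresholding Pursuit with sparsity level $L$ and unit step, so the results of \cite{Fou,BFH} apply. For correlated designs, the closest upper bound is that of Jain, Tewari and Kar \cite{JTK}. With a reduced step and condition number $\kappa$, they take $L$ of order $\kappa^2K$ and $M$ of order $\kappa^2K\log N$. The related lower bounds in \cite{AS,LMW} concern the size of the output support, not the number of measurements. Kelner et al.\ \cite{KLLST} defeat greedy methods by adding adversarial rows. Rauhut \cite{Rau} proves superlinear lower bounds for thresholding and Orthogonal Matching Pursuit (OMP), using signals chosen after the matrix. We know of no earlier quadratic lower bound for this algorithm that is caused by correlations off the support alone.

{\bf Contribution.} We take Gaussian support columns and fix the other columns in advance, and we show that the square then cannot be removed. For recovery of all signals on the support, order $(A^2K+L)\log N$ measurements suffice. This is optimal when $L=K$ and $A\le\sqrt K$, $N\ge K^3$ are positive powers of $K$. In particular, at $A\approx\sqrt K$ neither the square nor the logarithm in $K^2\log(N/K)$ can be saved.

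Our main result concerns one signal, fixed before the matrix is drawn, and matrices with no nearly dependent small sets of columns. For signals of dynamic range at most $2^{K^{1/3}}$, with $K\le L\le K^{O(1)}$ and $L^3\le N\le e^{\sqrt L}$, the worst case requirement is of order exactly $KL\log N/\log K$. The lower bound comes from a selection bias that the algorithm creates and then amplifies over logarithmically many iterations.

{\bf Organization.} Section~\ref{sec:corr} describes the matrices. Section~\ref{sec:alg} recalls the algorithm and states the theorems, and Section~\ref{sec:ex} presents the two examples behind the lower bounds. Section~\ref{sec:conc} lists open questions. The theorems are proved in the appendix.

\section{Correlation Structure}\label{sec:corr}

All matrices are real. Let $T=\{1,\dots,K\}$ be the support, regard $c$ as a vector in $\R^K$, and write
\[
\Phi=[\,G\ \ B\,].
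\]
The matrix $G$ has columns $g_i$, $i\in T$, and independent $N(0,1/M)$ entries. The matrix $B$ is deterministic, with unit columns $b_j$, $j\in T^c$. We write $B\in\cB(A,A')$ if
\[
\|x\|/A'\le\|B_Sx\|\le A\|x\|\qquad\text{for all $x$ and all $S\subseteq T^c$ with $|S|\le2L$.}
\]
Unmarked norms are Euclidean or spectral. Let $P_S$ be the projection onto the range of $B_S$, and $Q_S=\Id-P_S$. We also write $P_V$ for the projection onto a subspace $V$. Throughout, $K\le L\le N$ and
\[
\ell=\log N,\qquad \sigma=\sqrt{\ell/M},\qquad\theta=\sqrt L\,\sigma .
\]
The symbol $o(1)$ refers to $K\to\infty$, and \emph{whp} means with probability $1-o(1)$.

A standard Gaussian $n\times K$ matrix has its singular values within $\sqrt K+x$ of $\sqrt n$, except with probability $2e^{-x^2/2}$ \cite{DS}. A union bound shows that, if $\theta\le1$, then whp
\begin{equation}\label{good}
\|G^*G-\Id\|=O(\sqrt{K/M}),\qquad \|P_SG\|=O(\theta)\quad\text{for all }|S|\le2L .
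\end{equation}
Let $B\in\cB(A,A)$ and let $\theta$ be small. Then $\Phi$ satisfies the first three matrix hypotheses of \cite[Theorem 3.1]{CDN} with constant $(1+O(\theta))A$, and the left side of the fourth is $O(\theta)$. With these bounds that theorem asks for order $A^2KL\log N$ measurements, even when the nonzero coefficients have equal size.

Two standard arguments show that $M\ge CK\log N$ is enough for other methods, whatever $B$ is. The first is that of Tropp and Gilbert \cite{TG}. Fix $c$ and run OMP on $G$ alone. Each residual $r$ has a rotation invariant law, so whp $\|B^*r\|_\infty\le3\sigma\|r\|$ at every step. Since $\|G^*r\|_\infty\ge\|r\|/(2\sqrt K)$, OMP makes the same choices on $\Phi$ and recovers $c$.

The second uses the $M^*$ bound \cite[Section 9.4]{Ver}. A uniformly random subspace of codimension $d$ meets a symmetric set of Gaussian width $w$ only in vectors of norm $O(w/\sqrt d)$, with probability tending to one as $d\to\infty$. Apply it to the range of $G$ and the convex hull of the $\pm b_j$. Whp, $Gx=Bx'$ then implies $\|x\|_1=O(\sqrt K\sigma)\|x'\|_1$. This is the null space property relative to $T$, so $\ell_1$-minimization recovers every signal on $T$.

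\section{Partial Inversion}\label{sec:alg}

\begin{algorithm}[ht]
\caption{PartInv \cite{CDN}, with the initialization written as iteration $-1$}
\begin{algorithmic}[1]
\STATE $I^{(-1)}\leftarrow\emptyset$
\FOR{$t=-1,0,1,\dots$}
\STATE $I\leftarrow I^{(t)}$;\quad $\hat c_I\leftarrow\Phi_I^\dagger y$;\quad $r\leftarrow y-\Phi_I\hat c_I$;\quad $\hat c_{I^c}\leftarrow\Phi_{I^c}^*r$
\STATE $I^{(t+1)}\leftarrow$ the positions of the $L$ largest entries of $|\hat c|$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We say that PartInv \emph{recovers} $c$ if some $I^{(t)}$ contains the support of $c$. In that iteration $\hat c=c$.

To see how the unused columns matter, consider one iteration. Put $R=I\cap T$ and $S=I\setminus T$. Let $u=c_{T\setminus I}$ be the missing part of the signal and let $z=c-\hat c_R$, both padded with zeros to lie in $\R^K$. Let $E_S=G^*Q_SG-\Id$. Let $D_S$ be the matrix whose rows are those of $B_S^\dagger$ for $j\in S$, and $b_j^*Q_S$ for $j\in T^c\setminus S$. The normal equations give
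\begin{equation}\label{step}
r=Q_SGz,\qquad \hat c_{T^c}=D_SGz,\qquad \hat c_T=c-z+G^*r=c+E_Sz,
\end{equation}
and $z-u=-(E_Sz)_R$. Row $j$ of $D_S$ lies in the range of $B_{S\cup\{j\}}$. Hence, if $B\in\cB(A,A')$, \eqref{good} holds and $\theta$ is small,
\begin{gather}
\|E_S\|=O(\sqrt{K/M}+\theta^2)=O(\theta),\qquad \|z-u\|\le2\|(E_Su)_R\|=O(\theta)\|u\|,\label{zu}\\
\|d\|\le A'\quad\text{and}\quad\|G^*d\|=O(A'\theta)\quad\text{for every row $d$ of $D_S$.}\label{rows}
\end{gather}
Suppose $A'$ is bounded. If $S$ were independent of $G$, the estimates off the support would have size about $\sigma\|u\|$. But $S$ is chosen from the data, and \eqref{rows} allows size $\theta\|u\|$, which is larger by $\sqrt L$. The missing coefficients may be as small as $\|u\|/\sqrt K$. The question is whether the algorithm can reach such unfavorable sets from its own initialization.

\begin{theorem}[All signals on the support]\label{thm:all}
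There is an absolute constant $C$ such that the following hold.
\begin{itemize}
\item[(i)] If $B\in\cB(A,A)$ and $M\ge C(A^2K+L)\log N$, then whp PartInv recovers every signal supported in $T$.
\item[(ii)] Let $L=K$ be large, $(\log N)^{10}\le A\le\sqrt K$, $N\ge AK$, and
\[AK\le M\le10^{-4}A^2K\log A.\]
There is $B\in\cB(A,A)$ such that, whp, for some signal with support $T$ the set $I^{(0)}$ is a fixed point of PartInv and misses $2\lfloor K/100\rfloor$ indices of $T$.
\end{itemize}
\end{theorem}

\begin{theorem}[One signal]\label{thm:one}
There is an absolute constant $C$ such that the following hold.
\begin{itemize}
\item[(i)] Let $B\in\cB(\infty,2)$, and fix $c\neq0$ with $|c_i|\ge2^{-K^{1/3}}\|c\|$ for all $i\in T$. If $M\ge CKL\log N/\log K$, then whp PartInv recovers $c$.
\item[(ii)] Let $K\ge2$, $L^3\le N\le e^{\sqrt L}$, and
\[CL\log N\le M\le\frac{KL\log N}{C\log L}.\]
There are $B\in\cB(\sqrt L/2,2)$ and a fixed signal $c\ne0$, with $|c_i|\ge e^{-\log^2L}\|c\|$ on $T$, such that with probability at least $0.99$ every set $I^{(t)}$ misses at least half of $T$.
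\end{itemize}
\end{theorem}

\noindent{\bf Remarks.}

{\bfseries 1.} By the worst case requirement we mean the least $M_0$ such that recovery has probability at least $1/2$ on every admissible instance with $M\ge M_0$. The two parts of Theorem~\ref{thm:all} match when $\log N=O(\log A)$. Those of Theorem~\ref{thm:one} match when $\log L=O(\log K)$. For $L=K$ and $N=K^3$, one signal costs $\Theta(K^2)$ measurements in the setting of Theorem~\ref{thm:one}, with no logarithm.

{\bfseries 2.} Theorem~\ref{thm:all}(i) is a routine adaptation of Foucart's argument \cite{Fou}, with the gain from $L>K$ observed in \cite{JTK}. The new content lies in the other three statements.

{\bfseries 3.} The lower bounds concern exact recovery and support identification. The missed coefficients are very small compared with $\|c\|$. The matrix in Theorem~\ref{thm:one}(ii) depends on $L$, and the theorem does not cover the choice $L=0.8M$ used in some experiments of \cite{CDN}.

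\section{Constructed Examples}\label{sec:ex}

The explanations in this section are informal. The definitions are the ones used in the proofs.

\subsection{A Fixed Point Made of Nearly Parallel Pairs}\label{sec:pairs}

For Theorem~\ref{thm:all}(ii), let $n=\lfloor K/100\rfloor$ and $p=\lfloor A^{1/4}\rfloor$. Choose orthonormal vectors $v$, $e_i,e_i'$, $w_{ik},w'_{ik}$, for $i\le n$ and $k\le p$. They span at most $M/2$ dimensions. Put $a_{ik}=\cos(2\pi k/p)e_i+\sin(2\pi k/p)e_i'$ and take the columns
\[
b_{ik}=\beta v+\alpha a_{ik}+w_{ik}/A,\qquad b'_{ik}=\beta v+\alpha a_{ik}+w'_{ik}/A .
\]
Here $\beta=\ell/\sqrt n$, and $\alpha=1-o(1)$ normalizes the columns. Any $2K$ of them have singular values between $1/A$ and $\beta\sqrt{2K}+\sqrt{2p}+1\le A$. Fill up $B$ with unit vectors in the orthogonal complement, any $2K$ of which have singular values in $[1/2,2]$. Random vectors will do, since $M\ge K\ell^{10}$. Then $B\in\cB(A,A)$.

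Least squares multiplies the component of the data along $w_{ik}-w'_{ik}$ by about $A$. The large coefficients of the signal will steer the first selection to the worst of the $p$ pairs on each circle, which gains a further factor $\sqrt{\log p}$.

\subsection{Amplification of Selection Bias by Three Correlated Subsets}\label{sec:clusters}

For Theorem~\ref{thm:one}(ii), let $v_0,v_1,v_2$ be orthonormal. Let $w_j$, $j\in T^c$, be independent uniform unit vectors orthogonal to them, drawn independently of $G$. One realization is fixed at the end of the proof. Define $\tau$ by $\Pr(N(0,1)>\tau)=L/N$. Since $N\ge L^3$, we have $1.15\sqrt\ell\le\tau\le\sqrt{2\ell}$ for large $L$. Put $\beta_0=1/\tau$ and $\beta_1=\beta_2=1/10$.

Split $T^c$ into subsets $\cC_0,\cC_1,\cC_2$, with successors $0^+=1$, $1^+=2$, $2^+=1$. The subset $\cC_q$ has columns of two types:
\[
\text{type 1: }\ b_j=\beta_qv_q+L^{-1/2}v_{q^+}+\gamma_jw_j,\qquad
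\text{type 2: }\ b_j=2\beta_qv_q+\gamma_jw_j,
\]
where $\gamma_j\in[0.9,1]$ normalizes the column. Each of $\cC_1,\cC_2$ has $\lfloor\sqrt N\rfloor$ columns of type 1 and $\lfloor L/4\rfloor$ of type 2. The remaining columns form $\cC_0$ and are split as evenly as possible between the types.

Columns selected from $\cC_q$ are all slightly biased toward the current residual. Least squares collects these biases in the direction $v_{q^+}$, which makes the next subset attractive. The second type prevents $v_q$ from absorbing the bias. That chance correlations add up after screening is familiar from Freedman \cite{Fre} and from the boosting attack of Blum and Hardt \cite{BH}. Here the algorithm performs the attack on itself.

The difficulty is that finding true coefficients changes the residual. If the missing part of the signal shrinks by a factor $\rho$, only a fraction $\rho$ of the bias survives, and initially $\rho\approx L^{-1/2}$. However, the surviving bias can hide $k$ coefficients, and the next factor is then about $\theta\sqrt k\,\rho$. About $\log L$ groups of $k\approx\theta^{-2}$ coefficients therefore raise $\rho$ to a constant, after which the algorithm alternates between $\cC_1$ and $\cC_2$ forever. The signal has enough coefficients for this when $K\theta^2\gg\log L$, which is the bound in the theorem.

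\section{Conclusion and Future Work}\label{sec:conc}

Correlations among columns that the signal does not use can raise the cost of PartInv from nearly linear to quadratic in the sparsity, on instances that remain easy for $\ell_1$-minimization. We have found the order of this cost in the two regimes of Remark~1.

We do not know whether the restriction on the dynamic range in Theorem~\ref{thm:one}(i) is needed. For one signal and the larger class $\cB(A,A)$, we have not determined the exact order. It would also be interesting to treat $L$ proportional to $M$, and to find one matrix that defeats all values of $L$ for a fixed signal.

\appendix

\section{Proof of Theorem~\ref{thm:all}}

In all the proofs we use \eqref{good}, which holds whp. We do not condition on it when computing laws.

\subsection*{Part (i)}

Let $I'$ follow $I$, and put $S'=I'\setminus T$ and $U'=T\setminus I'$. Suppose $U'\neq\emptyset$. Then $|S'|=L-K+|U'|$, so $|U'|/|S'|\le K/L$. No estimate on $U'$ exceeds one on $S'$ in magnitude, so $\|\hat c_{U'}\|\le\sqrt{K/L}\,\|\hat c_{S'}\|$. With $x=P_{S\cup S'}Gz$ we have
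\[
\|\hat c_{S'}\|^2=\|(D_Sx)_{S'}\|^2\le A^2\|P_Sx\|^2+A^2\|Q_Sx\|^2=O(A^2\theta^2)\|z\|^2 .
\]
By \eqref{step} and \eqref{zu}, $\|c_{U'}\|=O(A\theta\sqrt{K/L}+\theta)\|u\|\le\|u\|/2$ for large $C$. The vector $u$ takes finitely many values, so it eventually vanishes.

\subsection*{Part (ii)}

Use the matrix of Section~\ref{sec:pairs}, and note that $\theta^2\le\ell/A$. Let $U$ consist of $2n$ indices of $T$. Put $R=T\setminus U$, $h=G\mathbf1_U/\sqrt{2n}$ and $d_{ik}=w_{ik}-w'_{ik}$. The variables $\ip{d_{ik}}h$ are independent $N(0,2/M)$. Let $k_i$ maximize $|\ip{d_{ik}}h|$. Except with probability $ne^{-\sqrt p}=o(1)$,
\begin{equation}\label{bigd}
|\ip{d_{ik_i}}h|\ge\sqrt{(\log p)/M}\qquad\text{for all }i .
\end{equation}
Let $S$ index the $2n$ columns $b_{ik_i},b'_{ik_i}$, and let $I=R\cup S$. Then $|I|=K$.

\medskip\noindent\emph{The signal.} Let $V$ be the span of $v$ and all $e_i,e_i'$. Put $s=\sqrt n\,v+\sum_ia_{ik_i}$ and $H=P_VG_R$. Gordon's inequality \cite{Gor} gives
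\[
\mathbb E\min_{q\in V,\ \|q\|=1}\sqrt M\|H^*q\|_1\ge|R|\sqrt{2/\pi}-\sqrt{|R|(2n+1)}\ge0.6K .
\]
The minimum is a $\sqrt K$-Lipschitz function of $\sqrt MH$, so it exceeds $K/2$ whp. Put $\mu=\sqrt{M/K}\ge\ell^5$. By duality, $H[\mu,3\mu]^R$ contains the ball in $V$ of radius $\sqrt K/2$ about $2\mu H\mathbf1$. Whp $\|s\|+\|2\mu H\mathbf1\|\le(3+o(1))\sqrt{2n}<\sqrt K/2$. Hence there is $x\in[\mu,3\mu]^R$ with $Hx=s$, and we take the one of least norm. The signal is $c=x+\eta\mathbf1_U$, where $\eta>0$ is sufficiently small.

\medskip\noindent\emph{The initialization selects $I$.} It suffices to prove strict inequalities at $\eta=0$. Then $y=s+y'$ with $y'=(\Id-P_V)G_Rx$. Given $G_U$ and $H$, the matrix $(\Id-P_V)G_R$ keeps its law, so $y'$ is Gaussian on $V^\perp$ with variance at most $9$ in each direction. Also $s$ is independent of $P_VG$. Therefore, whp,
\[
\ip{b_{ik}}y,\ \ip{b'_{ik}}y=\ell+\alpha\cos\big(2\pi(k-k_i)/p\big)+O(\sqrt\ell/A).
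\]
Likewise $\ip{g_i}y\ge x_i/2-O(\sqrt\ell)$ for $i\in R$, and all remaining correlations are $O(\sqrt\ell)$. Since $\sqrt\ell/A=o(p^{-2})$, the indices of $R$ rank first and those of $S$ next.

\medskip\noindent\emph{The set $I$ is a fixed point.} Let $\nu=\eta\sqrt{2n}$. In the iteration from $I$ we have $Gz/\nu=h+G_R\omega$, where
\[
\omega=-(G_R^*Q_SG_R)^{-1}G_R^*Q_Sh,\qquad\|\omega\|=O(\theta).
\]
As $\eta\to0$, the estimates on $R$ tend to $x$ and all others are proportional to $\eta$. So $R$ is retained. Let $h_+$ be the component of $h$ orthogonal to all $d_{ik}$. It is independent of $S$. The bounds below hold whp.

The midpoints $(b_{ik_i}+b'_{ik_i})/2$ are orthogonal to all $d_{ik}$, and their matrix has singular values at least $\alpha$. So the least squares coefficients $\xi_i$ of $h_+$ on them are $O(\sigma)$. The entries of $B_S^\dagger h$ are $(\xi_i\pm A\ip{d_{ik_i}}h)/2$. Given $h$ and $Q_SG_R$, the vector $P_SG_R\omega$ is Gaussian with covariance $\|\omega\|^2P_S/M$. Thus $\|B_S^\dagger G_R\omega\|_\infty=O(A\theta\sigma)=o(A/\sqrt M)$. By \eqref{bigd},
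\[
|\hat c_j|/\nu\ge\tfrac15A\sqrt{(\log A)/M}\ge20/\sqrt K\qquad(j\in S).
\]

Next, $r/\nu$ is the projection of $Q_Sh$ away from the range of $Q_SG_R$. Hence $r/\nu=\chi Q_Sh+r'$, where $0\le\chi\le1$, $\|r'\|\le\|h\|$, and $r'$ lies in the orthogonal complement of $h$ and the columns of $B_S$. Given $h$, the law of $r'$ is invariant under rotations of that complement, so $\|B^*r'\|_\infty=O(\sigma)$. Independence gives $\|B^*Q_Sh_+\|_\infty=O(\sigma)$. The projection $Q_S$ acts on $h-h_+$ by deleting its components along the $d_{ik_i}$, so $\|B^*Q_S(h-h_+)\|_\infty=O(\sigma)$ too. Thus $\hat c_j/\nu=O(\sigma)=o(K^{-1/2})$ on $T^c\setminus S$.

Finally, for $i\in U$ the vector $g_i-h/\sqrt{2n}$ is independent of $(h,G_R)$. Hence $|\hat c_i|/\nu\le2/\sqrt{2n}+O(\sigma)\le15/\sqrt K$. So $I^{(1)}=I^{(0)}=I$. \qed

\section{Proof of Theorem~\ref{thm:one}(ii)}

Use the matrix of Section~\ref{sec:clusters}. An absolute constant $\kappa\le1/5$ will come from the initialization, and implied constants may depend on it. We then choose a large constant $\Lambda$, on which they do not depend. Last we choose $C$. The hypotheses read $\theta^2\le1/C$ and $K\theta^2\ge C\log L$. So we may assume that $\theta\le1/\Lambda$, and that $K$, $L$ and $\ell$ are as large as we wish.

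Let $W$ have columns $w_j$. The argument for \eqref{good} gives, whp,
\begin{equation}\label{W}
\|W_J^*W_J-\Id\|=O(\theta),\qquad\|W_J^*G\|=O(\theta)\qquad(|J|\le2L).
\end{equation}
The singular values of $B_J$ then lie between $1/2$ and $\sqrt{2L}/5+3$. So $B\in\cB(\sqrt L/2,2)$.

\subsection*{The amplification step}

Call $h\in\R^M$ \emph{regular} if all $|\ip{v_q}h|$ and $|\ip{w_j}h|$ are at most $2\sigma$. For $S\subseteq\cC_q$ with $|S|\le L$, let $\bar\psi_p$ be the average of $\ip{b_j}h$ over the columns of type $p$ in $S$. Call $S$ \emph{tilted toward $h$} if it has at least $\kappa L$ columns of each type and $|\bar\psi_1-\bar\psi_2/2|\ge\kappa\sigma$.

\begin{lemma}\label{amp}
Assume \eqref{W}. Let $h$ be regular and let $S\subseteq\cC_q$ be tilted toward $h$. Then $F=\ip{v_{q^+}}{Q_Sh}$ satisfies $|F|=\Theta(\theta)$. Moreover, up to an error $O(\sigma+\theta^2)$, the entry $(D_Sh)_j$ equals $pF/10$ if $j\in\cC_{q^+}$ has type $p$, and equals $0$ if $j\notin\cC_{q^+}$.
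\end{lemma}

\begin{proof}
Put $\bm\beta=B_S^*v_q$, $\bm\alpha=B_S^*v_{q^+}$ and $\psi=B_S^*h$. Then $\|\bm\alpha\|\le1$, $\|\psi\|_\infty=O(\sigma)$ and $\|\psi\|=O(\theta)$. By \eqref{W}, $B_S^*B_S$ is within $O(\theta)$ of
\[
\Gamma=\bm\beta\bm\beta^*+\bm\alpha\bm\alpha^*+\diag(\gamma_j^2)\succeq0.8\,\Id .
\]
Hence $\|B_S^\dagger h-\Gamma^{-1}\psi\|=O(\theta^2)$, and both $\|B_S^\dagger h\|$ and $\|P_Sh\|$ are $O(\theta)$.

The matrix $\Gamma$ preserves the plane of vectors that are constant on each type, and it acts as $\diag(\gamma_j^2)$ on the orthogonal complement. A vector of norm $O(\theta)$ in that plane has entries $O(\sigma)$. So $\|\Gamma^{-1}\psi\|_\infty=O(\sigma)$, which proves the claim for $j\in S$.

The vector $x=\Gamma^{-1}\bm\alpha$ lies in the same plane, $\|x\|\le2$, and $F=-x^*\psi+O(\sigma+\theta^2)$. Let $n_p$ be the number of columns of type $p$ in $S$, and let $X_p$ be the sum of $x$ over them. Let $f$ equal $2/n_1$ on type 1 and $-1/n_2$ on type 2, so that $f\perp\bm\beta$. By the Cauchy--Schwarz inequality,
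\[
2\ge\frac{X_1}{\sqrt L}=\bm\alpha^*\Gamma^{-1}\bm\alpha\ge\frac{(\bm\alpha^*f)^2}{f^*\Gamma f}\ge\frac{4/L}{4/L+4/n_1+1/n_2}\ge\frac\kappa2 .
\]
The equation $\Gamma x=\bm\alpha$ gives $\|\bm\beta\|\,|\bm\beta^*x|=O(1)$. Since $\bm\beta^*x=\beta_q(X_1+2X_2)$ and $\ell\le\sqrt L$, we get $X_1+2X_2=O(\beta_q^{-2}L^{-1/2})=O(1)$. Therefore
\[
x^*\psi=X_1\bar\psi_1+X_2\bar\psi_2=X_1(\bar\psi_1-\bar\psi_2/2)+O(\sigma),
\]
and $|F|=\Theta(\theta)$.

Now let $j\in\cC_{q'}\setminus S$ and expand $\ip{b_j}{Q_Sh}$. By \eqref{W}, $\ip{w_j}{Q_Sh}=O(\sigma+\theta^2)$. Each $\ip{v_i}{Q_Sh}$ is $O(\theta)$, so the term with coefficient $L^{-1/2}$ is $O(\sigma)$. It remains to treat the term in $v_{q'}$. For $q'=q^+$ it is $pF/10$. For $q'\notin\{q,q^+\}$ it is $O(\sigma)$, because $P_Sv_{q'}=0$. For $q'=q$, use
\[
0=B_S^*Q_Sh=\bm\beta\ip{v_q}{Q_Sh}+\bm\alpha F+\diag(\gamma_j)W_S^*Q_Sh .
\]
The last two terms have norm $O(\theta)$, so $\beta_q\ip{v_q}{Q_Sh}=O(\sigma)$.
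\end{proof}

\subsection*{The signal and a reference sequence}

Let $k=\lceil\Lambda^4/\theta^2\rceil$. Put $\rho_t=\Lambda^{t+1}/\sqrt L$ for $0\le t\le m$, where $m$ is determined by $\Lambda^{-4}<\rho_m\le\Lambda^{-3}$. Then $m+1\le\frac12\log L$ and $(m+1)k\le K/2$. Split $T$ into sets $T_0,\dots,T_m$ of size $k$ and a remainder $T_{m+1}$ of size at least $K/2$. Put $R_{-1}=\emptyset$ and $R_t=T_0\cup\dots\cup T_t$ for $0\le t\le m$. For $t>m$ put $R_t=R_m$ and $\rho_t=1$.

Write $u_t=c_{T\setminus R_t}$ and $\nu_t=\|u_t\|$. Let $c$ equal a constant $\mu_t>0$ on each $T_t$, chosen so that $\nu_{-1}=1$ and $\nu_t=\rho_t\nu_{t-1}$. Then
\begin{equation}\label{mu}
\tfrac12\Lambda^{-2}\theta\nu_{t-1}\le\mu_t\le\Lambda^{-2}\theta\nu_{t-1}\quad(t\le m),\qquad\mu_{m+1}\le\Lambda^{-5}\theta\nu_m .
\end{equation}
The $\mu_t$ decrease, and $\mu_{m+1}\ge L^{-(m+2)/2}\ge e^{-\log^2L}$. Put $\lambda_t=\rho_t\theta\nu_t$. For every $t\ge0$, the definitions and \eqref{mu} give
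\begin{equation}\label{sep}
\begin{gathered}
c_i\ge\tfrac12\Lambda\theta\nu_t\ \text{ on }R_t,\qquad
c_i\ge\tfrac12\Lambda\lambda_t\ \text{ on }R_{t+1},\\
c_i\le\lambda_t/\Lambda\ \text{ on }T\setminus R_{t+1},\qquad \sigma\nu_t\le\lambda_t/\Lambda .
\end{gathered}
\end{equation}

Let $h_t=Gu_t/\nu_t$, so that $h_{-1}=y$. Define reference sets $I_t=R_t\cup S_t$ as follows. The set $S_0$ consists of the $L-k$ indices of $\cC_0$ with largest $|\ip{b_j}y|$. Given $S_t\subseteq\cC_q$, let $z_t$, $r_t$ and $\hat c$ be computed from $I_t$. Then $S_{t+1}$ consists of the $L-|R_{t+1}|$ indices of $\cC_{q^+}$ with largest $|\ip{b_j}{r_t}|$. Let $\cF_t$ be the $\sigma$-field generated by $B$, $G_{R_t}$ and $h_t$. These fields increase, and $r_t$ and $S_{t+1}$ are $\cF_t$-measurable. We will prove by induction that, for all $t\ge0$,
\begin{equation}\label{ind}
I^{(t)}=I_t\quad\text{and $S_t$ is tilted toward }h_{t-1}.
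\end{equation}

There are only $m+2$ distinct vectors $h_t$, each with law $N(0,\Id/M)$ and independent of $W$. Since $M\ge\ell^3$, whp the component of each orthogonal to $v_0,v_1,v_2$ has squared norm $1+o(1/\ell)$. Given such an $h_t$, the variables $\sqrt M\ip{w_j}{h_t}$ are independent. By the formula for a marginal of the sphere, their density is $1+o(1)$ times the standard normal density on $[-3\sqrt\ell,3\sqrt\ell]$, with mass at most $N^{-4}$ outside. Union bounds and Chebyshev's inequality now show that whp, for all $t$ and $q\in\{1,2\}$:
\begin{itemize}
\item[(a)] $h_t$ is regular;
\item[(b)] the average of $\ip{w_j}{h_t}$ over the type 2 columns of $\cC_q$ is at most $\sigma/100$ in magnitude;
\item[(c)] for each sign, at least $L$ type 1 columns of $\cC_q$ have $\pm\ip{w_j}{h_t}\ge\sigma/2$.
\end{itemize}
For (c), the expected number of such columns is $N^{3/8-o(1)}\ge L^{1.1}$.

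Next put $\omega_t=(z_t-u_t)/\nu_t$. We claim that whp the reference sequence satisfies, for all $t\ge0$,
\begin{gather}
\|\omega_t\|=O(\rho_t/\Lambda),\qquad\|D_{S_t}(h_t-\rho_th_{t-1})\|_\infty=O(\sigma),\label{e1}\\
c_i/2-O(\lambda_t/\Lambda)\le\hat c_i\le2c_i+O(\lambda_t/\Lambda)\qquad(i\in T).\label{e2}
\end{gather}
On $R_t$, \eqref{e2} follows from $|\hat c_i-c_i|=O(\theta\nu_t)$ and \eqref{sep}. For the rest we distinguish two cases.

\subsection*{Case 1: $0\le t\le m$}

Write $R=R_t$, $S=S_t$ and $x=u_t/\nu_t-\rho_tu_{t-1}/\nu_{t-1}$. Then $x$ vanishes on $R_{t-1}$ and is orthogonal to $u_{t-1}$. Also $\|x\|\le1$ and $\|x_R\|\le\rho_t$. Put $G'=G-Gxx^*/\|x\|^2$. The pair $(B,G')$ determines $\cF_{t-1}$, and hence $S$. It is independent of $Gx=h_t-\rho_th_{t-1}$. The rows of $D_S$ have norm at most $2$, so the second bound in \eqref{e1} follows. Moreover,
\[
\frac{(E_Su_t)_R}{\nu_t}=G_R^*h_t-(G_R')^*P_SGx-\rho_tG_R^*P_Sh_{t-1}-x_R\frac{\|P_SGx\|^2}{\|x\|^2}.
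\]
The last two terms are $O(\rho_t\theta^2)$ by \eqref{good}. The first is a centered Gaussian vector given $h_t$, and the second is one given $(B,G')$. Both have covariance of norm $O(1/M)$, so their norms are $O(\sqrt{(|R|+\ell)/M})$. This is $O(\rho_t/\Lambda)$, since $\sigma\le\rho_t/\Lambda$ and
\[
\frac{|R|}M\le\frac{2(t+1)\Lambda^4}{L\ell}\le\frac{\Lambda^{2t}}L .
\]
Now \eqref{zu} gives the first bound in \eqref{e1}.

For $i\in T\setminus R$, the Gaussian vector $g_i-c_ih_t/\nu_t$ is independent of $\cF_t$. Also $\ip{Gu_t}{r_t}=\|r_t\|^2=(1+O(\theta))\nu_t^2$. So $\hat c_i=(1+O(\theta))c_i+O(\sigma\nu_t)$, which gives \eqref{e2}. The Gaussian estimates fail with probability $O(1/N)$ for each $t$, so whp they hold for all $t\le m$.

\subsection*{Case 2: $t>m$}

Here $\rho_t=1$ and $h_t=h_{t-1}$, and no further randomness is used. By \eqref{step} and \eqref{zu}, $\|\omega_t\|=O(\theta)$ and
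\[
|\hat c_i-c_i|=O(\sqrt{K/M}+\theta^2)\nu_t=O(\ell^{-1/2}+\theta)\lambda_t .
\]
This proves \eqref{e1} and \eqref{e2}.

\subsection*{The initialization}

Let $\zeta=\sqrt M\ip{v_0}y$. With probability at least $0.995$ we have $0.001\le|\zeta|\le4$ and $\sqrt M|\ip{v_1}y|\le L^{1/8}$. Condition on such a $y$ for which the density estimate above holds. For a column of type $p$ in $\cC_0$,
\[
Y_j:=\sqrt M\ip{b_j}y=\frac{p\zeta+o(1)}\tau+\gamma_j\sqrt M\ip{w_j}y,\qquad\gamma_j^2=1-\frac{p^2+o(1)}{\tau^2}.
\]
The normal tail asymptotics give, uniformly for bounded $x$,
\[
\Pr(\pm Y_j>\tau+x/\tau)=(1+o(1))\frac LN\exp(\pm p\zeta-p^2/2-x).
\]
The $Y_j$ are independent, so the corresponding counts are within $o(L)$ of their means whp. Since $L/2\le|S_0|\le L$, the cutoff that defines $S_0$ is $\tau+O(1/\tau)$. The four combinations of type and sign occur in $S_0$ in proportion to $\exp(\pm p\zeta-p^2/2)$, up to factors $1+o(1)$. All but $o(L)$ of the selected $|Y_j|$ equal $(1+o(1))\tau$, and none exceeds $3\sqrt\ell$, by (a). Hence $\sqrt M\bar\psi_p=\tau(\tanh(p\zeta)+o(1))$. Since
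\[
\tanh\zeta-\tfrac12\tanh2\zeta=\frac{\tanh^3\zeta}{1+\tanh^2\zeta},
\]
the set $S_0$ is tilted toward $y$, for an absolute constant $\kappa$.

The sets $\cC_1,\cC_2$ have at most $3\sqrt N$ columns in total, so whp their correlations with $y$ are below $1.1\sigma$ in magnitude. Since $K\le N^{1/3}$, whp $|\ip{g_i}y-c_i\|y\|^2|\le0.9\sigma$ on $T$. By \eqref{mu}, $\mu_1\le\sigma/\Lambda$ and $\mu_0\ge10\sigma$. The cutoff in $\cC_0$ is at least $1.14\sigma$. Thus $I^{(0)}=I_0$, and \eqref{ind} holds for $t=0$.

\subsection*{The induction step}

Assume \eqref{ind}, with $S_t\subseteq\cC_q$. Write
\[
Gz_t/\nu_t=\rho_th_{t-1}+(h_t-\rho_th_{t-1})+G\omega_t .
\]
Apply Lemma~\ref{amp} to the first term, and \eqref{e1} and \eqref{rows} to the others. Up to an error $O(\lambda_t/\Lambda)$, the estimate $\hat c_j$ equals $p\rho_t\nu_tF/10$ on the type $p$ columns of $\cC_{q^+}$, and it vanishes on the rest of $T^c$. Here $\rho_t\nu_t|F|=\Theta(\lambda_t)$.

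By \eqref{sep} and \eqref{e2}, for large $\Lambda$ the indices therefore rank in this order: $R_{t+1}$, type 2 of $\cC_{q^+}$, type 1 of $\cC_{q^+}$, and all others. So $I^{(t+1)}=I_{t+1}$. The set $S_{t+1}$ contains every type 2 column of $\cC_{q^+}$. It also contains the $n_1\in[L/4,L]$ type 1 columns with largest $s\ip{w_j}{r_t}$, where $s$ is the sign of $F$.

We have $r_t/\nu_t-h_t=G\omega_t-B_{S_t}\hat c_{S_t}/\nu_t$, and both $\|\omega_t\|$ and $\|\hat c_{S_t}\|/\nu_t$ are $O(\theta)$. Any $J\subseteq\cC_{q^+}$ of size $n_1$ is disjoint from $S_t$, so \eqref{W} gives $\|W_J^*(r_t/\nu_t-h_t)\|=O(\theta^2)$. The averages of $\ip{w_j}{r_t/\nu_t}$ and $\ip{w_j}{h_t}$ over $J$ therefore differ by $O(\theta\sigma)$. Apply this to the selected type 1 columns and to $n_1$ of the columns in (c). It shows that the selected ones have average $s\ip{w_j}{h_t}$ at least $\sigma/3$.

In $\bar\psi_1-\bar\psi_2/2$ the terms in $v_{q^+}$ cancel. By (a) and (b), its magnitude is at least $\sigma/4$. So $S_{t+1}$ is tilted toward $h_t$, which completes the induction.

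In sum, with probability at least $0.99$ over $(B,G)$, we have $B\in\cB(\sqrt L/2,2)$ and no $I^{(t)}$ meets $T_{m+1}$. By Fubini's theorem, some fixed $B$ has the same property. \qed

\section{Proof of Theorem~\ref{thm:one}(i)}

Now let $R_t,S_t,u_t,z_t,r_t$ belong to the actual set $I^{(t)}$, with $z_{-1}=c$ and $r_{-1}=y$, and put $\nu_t=\|u_t\|$. For $t\ge0$ let $Z_t$ be the span of $z_{-1},\dots,z_{t-1}$, and let $V_t$ be the span of $r_{-1},\dots,r_{t-1}$. Put $x_t=(\Id-P_{Z_t})u_t$.

The next lemma says that $S_t$ is almost unbiased in the unexplored direction $x_t$. It adapts the conditioning method of \cite{Bol,BM}. Because the algorithm solves least squares problems, the conditional law is not Gaussian. As in the Kac--Rice formula, it carries a product of determinants, which we control through its degree.

\begin{lemma}\label{leak}
For each $t\ge0$, the following event has probability $O(N^{-5})$: each of the families $(z_s)_{s<t}$ and $(r_s)_{s<t}$ is linearly independent, and
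\begin{equation}\label{bad}
\|D_{S_t}(\Id-P_{V_t})Gx_t\|_\infty>10\,\nu_t\sqrt{(t+\ell)/M}.
\end{equation}
\end{lemma}

\begin{proof}
We first perturb the algorithm. In iteration $s\ge0$, let $z_s$ agree with $c$ off $R_s$ and solve $G_{R_s}^*Q_{S_s}Gz_s=\eta\xi_s$, where the $\xi_s$ are independent standard Gaussian vectors. Define $r_s$ and $\hat c$ by \eqref{step}. Let $\varphi_\eta$ denote the density of $\eta\xi_s$. Given $G$ and the past, $(z_s)_{R_s}$ has density $\det(G_{R_s}^*Q_{S_s}G_{R_s})\,\varphi_\eta(G_{R_s}^*r_s)$.

Consider the joint law of $G$, the sets $I^{(0)},\dots,I^{(t)}$, and the vectors $(z_s)_{R_s}$, $0\le s<t$. With respect to the product of Gaussian, counting and Lebesgue measures, it has density
\[
\chi\cdot\Delta\cdot\prod_{s=0}^{t-1}\varphi_\eta(G_{R_s}^*r_s),\qquad\Delta=\prod_{s=0}^{t-1}\det(G_{R_s}^*Q_{S_s}G_{R_s}).
\]
Here $\chi$ is the indicator that each set is the one selected from the preceding estimates.

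Fix the sets and the $z_s$. This fixes $x=x_t$, which we may assume is nonzero. Next fix $G'=G-Gxx^*/\|x\|^2$, which fixes all $Gz_s$ and $r_s$ for $s<t$, and hence $V_t$. Then fix $P_{V_t}Gx$, which fixes all $G^*r_s$. The remaining variable is $g=(\Id-P_{V_t})Gx$. Under the Gaussian measure it is isotropic on $V_t^\perp$, with variance at most $\nu_t^2/M$. By \eqref{step}, neither $\chi$ nor the factors $\varphi_\eta$ depend on $g$. So the true conditional law of $g$ is this Gaussian law reweighted by $\Delta\ge0$.

Since $g$ enters $G$ through the rank one term $gx^*/\|x\|^2$, every minor of $Q_{S_s}G_{R_s}$ is affine in $g$. By the Cauchy--Binet formula, $\Delta$ is a polynomial in $g$ of degree at most $2t$. Gaussian hypercontractivity \cite[Chapter 5]{Jan} states that $\|f\|_{L^4}\le3^{d/2}\|f\|_{L^2}$ for polynomials $f$ of degree $d$. With H\"older's inequality it gives $\|\Delta\|_{L^2}\le9^t\|\Delta\|_{L^1}$.

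The rows of $D_{S_t}$ have norm at most $2$, so \eqref{bad} has Gaussian probability at most $2Ne^{-12(t+\ell)}$. By the Cauchy--Schwarz inequality, its reweighted probability is at most $9^t\sqrt{2N}e^{-6(t+\ell)}=O(N^{-5})$. This bound is uniform in $\eta$.

To let $\eta\to0$ we must exclude ties. Fix a set $I$ with $|I|\le L$ that misses some $i\in T$, and condition on all columns but $g_i$. Then $y$ has a density. The estimates $\hat c_j$, $j\ne i$, are linear forms in $y$. No two of them are proportional, because almost surely any $L+2$ columns of $\Phi$ are linearly independent. The estimate $\hat c_i$ has degree exactly two in $y$. So almost surely all the $|\hat c_j|$ are distinct.

On the event in the lemma, $r_s\neq0$ for $s<t$, so each of these $I^{(s)}$ misses part of $T$. For small $\eta$ the perturbed run therefore has the same sets up to $I^{(t)}$. Its vectors and the two projections converge to the unperturbed ones, so the strict inequality \eqref{bad} persists. Fatou's lemma completes the proof.
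\end{proof}

Put $\epsilon=K^{-1/8}$ and $t_0=\lceil K^{1/3}\rceil$. The hypothesis reads $K\theta^2\le(\log K)/C$, so $t_0\theta=o(\epsilon)$. Whp the event of Lemma~\ref{leak} occurs for no $t\le t_0$, and $\|B^*y\|_\infty\le2\sigma\|c\|$. Assume this, and suppose for a contradiction that $\nu_t>0$ for all $t\le t_0$. Put $\rho_{-1}=0$ and $\rho_t=\nu_t/\nu_{t-1}$. We prove by induction that
\begin{equation}\label{fast}
\rho_t+\epsilon\le\epsilon^{2/3}\qquad(-1\le t\le t_0).
\end{equation}
This gives $0<\nu_{t_0}<2^{-t_0}\|c\|\le\min_{i\in T}|c_i|$, which is impossible.

\medskip\noindent\emph{The estimates off the support.} Assume \eqref{fast} up to some $t<t_0$. We claim that, for an absolute constant $C_1\ge1$, iteration $t$ satisfies
\begin{equation}\label{level}
\|\hat c_{T^c}\|_\infty\le\lambda_t:=C_1\theta(\rho_t+\epsilon)\nu_t .
\end{equation}
For $t=-1$ this holds because $2\sigma\le\theta\epsilon$. Let $t\ge0$, and let a bar denote division by $\nu_s$. For $s<s'\le t$ we have $0\le\ip{\bar u_s}{\bar u_{s'}}\le\nu_{s'}/\nu_s$. So the Gram matrix of the $\bar u_s$ is within $o(1)$ of the identity. By \eqref{good} and \eqref{zu}, $\bar z_s=\bar u_s+O(\theta)$ and $\bar r_s=G\bar u_s+O(\theta)$. As $t_0\theta=o(1)$, the Gram matrices of the $\bar z_s$ and of the $\bar r_s$ are also within $o(1)$ of the identity. In particular both families are linearly independent, and
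\[
\|P_{Z_t}u_t\|=O(\rho_t+\sqrt{t_0}\,\theta)\nu_t .
\]

Let $d$ be a row of $D_{S_t}$. For $s<t$, \eqref{rows} gives $\ip d{\bar r_s}=O(\theta)$. Since $x_t\perp z_s$, we also have $\ip{\bar r_s}{Gx_t}=\ip{E_{S_s}\bar z_s}{x_t}=O(\theta\nu_t)$. Hence $\ip d{P_{V_t}Gx_t}=O(t_0\theta^2\nu_t)$. Now decompose
\[
Gz_t=G(z_t-u_t)+GP_{Z_t}u_t+P_{V_t}Gx_t+(\Id-P_{V_t})Gx_t .
\]
Use \eqref{rows} on the first two terms and the failure of \eqref{bad} on the last. We obtain
\[
|\ip d{Gz_t}|=O\big(\rho_t+t_0\theta+\sqrt{t_0/L}\big)\theta\nu_t,
\]
which proves \eqref{level}. The same argument applies at all earlier iterations.

\medskip\noindent\emph{The recursion.} Let $-1\le s\le t$. Since $I^{(s+1)}$ misses part of $T$ and $L\ge K$, it contains an index outside $T$. So every missed $i\in T$ has $|\hat c_i|\le\lambda_s$ in iteration $s$. By \eqref{step}, either $|c_i|\le2\lambda_s$ or $|c_i|\le2|(E_{S_s}z_s)_i|$. Define
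\[
k_s=\sum_{i\in T:\ |c_i|\le2\lambda_s}\Big(\frac{c_i}{2\lambda_s}\Big)^2,\qquad X_s=2C_1\theta\sqrt{k_s}.
\]
Then $\nu_{s+1}\le2\lambda_s\sqrt{k_s}+O(\theta\nu_s)$, and so
\begin{equation}\label{rec}
\rho_{s+1}+\epsilon\le X_s(\rho_s+\epsilon)+2\epsilon .
\end{equation}

By \eqref{fast}, $\lambda_s/\lambda_{s-1}\le\epsilon^{1/3}\le1/2$ for $0\le s\le t$. Each coefficient therefore contributes at most $4/3$ to $\sum_{s\le t}k_s$, and $2\sum_{s\le t}X_s^2\le11C_1^2K\theta^2$. Since $X\le\frac12e^{2X^2}$, a product of $n$ consecutive factors $X_s$ is at most $2^{-n}\exp(11C_1^2K\theta^2)$. Iterating \eqref{rec} gives
\[
\rho_{t+1}+\epsilon\le4\epsilon\exp(11C_1^2K\theta^2)\le4\epsilon K^{11C_1^2/C}\le\epsilon^{2/3}
\]
for large $C$ and $K$. This proves \eqref{fast}. \qed

\end{document}
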